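# Probabilistic Wavelet Synopses: A Counterexample and a Short Proof of a Corrected Optimality Theorem

Claude

*Autonomous unpublished manuscript*

A probabilistic wavelet synopsis keeps each Haar coefficient with some probability. The probabilities should minimize the largest normalized standard error for a given expected size. The main theorem of Garofalakis and Gibbons [2004] asserts that a certain recurrence, run after perturbing some zero coefficients, finds this optimum. We show that *the theorem is false as stated*: eight positive integers refute it. We then prove a corrected theorem for the same optimization problem, valid for all data, subtrees, and budgets. The corrected recurrence has the same table as the original but depends on an error threshold, which is found by a one-dimensional search. Its proof is one short induction and needs no perturbation. We also show that, on $N$ values, the original recurrence is within a factor $\log_2 N+1$ of the optimal squared error, and that it loses a factor of order $\log N$ on some positive inputs.

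Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; H.2.4 [**Database Management**]: Systems—*query processing*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Wavelets, data synopses, dynamic programming, fractional programming

## 1. INTRODUCTION

A database system can answer a query quickly, though approximately, from a small summary of its data. One standard summary is a short list of Haar wavelet coefficients [Matias et al. 1998]. Keeping the largest normalized coefficients minimizes the total squared error, but individual values may still be estimated very badly. Garofalakis and Gibbons [2004], cited below as GG, proposed keeping coefficients at random and rescaling the survivors, which makes every estimate unbiased. Their central result, Theorem 3.5 of GG, concerns how to choose the probabilities so that the worst *normalized standard error* (NSE) is as small as possible.

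### 1.1 The Problem with the Published Recurrence

GG solve each subtree of the coefficient tree separately and then combine the solutions. Their proof rests on a rule that perturbs certain zero coefficients and on a long inductive lemma. It also assumes that an optimal solution for a tree is made of optimal solutions for its subtrees.

That assumption fails. A coefficient adds the same variance to every value below it, but this variance is divided by a different normalizer at each value. The best way to spend space inside a subtree therefore depends on what happens above it. As a result, the published statement has no proof, simple or otherwise.

### 1.2 Our Solution: Subtracting Instead of Dividing

A variance $V$ with normalizer $n>0$ satisfies $V/n\le t$ exactly when $V-tn\le 0$. In the second form, a coefficient has the same effect on all values below it, and subtrees can be solved separately. Our contributions are the following.

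1. We refute Theorem 3.5 of GG, both its formula for the optimal value and its claim that the returned probabilities are optimal (Theorem 3.1).
2. We prove its intended conclusion, an exact optimum for every subtree and budget, for a corrected recurrence with one scalar parameter (Theorem 3.3). There is no assumption on signs or zero coefficients.
3. We give a short proof of the valid part of GG's argument. With continuous probabilities and after perturbation, their recurrence reports the true error of the solution it returns (Theorem 4.1).
4. We show that the worst-case loss of their recurrence is a factor $\Theta(\log N)$ in squared NSE (Theorem 4.2).

### 1.3 Outline

Section 2 fixes notation. Section 3 contains the counterexample and the corrected theorem. Section 4 analyzes the published recurrence, and Section 5 treats multidimensional data. Sections 6–8 cover related work, discussion, and conclusions.

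## 2. WAVELET BASICS

### 2.1 The Error Tree

The data are $N=2^m$ real numbers, $m\ge1$, placed in order at the leaves $N,\dots,2N-1$ of the *error tree*. We write $d_k$ for the value at leaf $k$ and $T_j$ for the subtree rooted at node $j$.

Node $0$ has the single child $1$, and its coefficient $c_0$ is the mean of the data. A node $j$ with $1\le j<N$ has children $2j$ and $2j+1$. Its coefficient $c_j$ is half of the mean in $T_{2j}$ minus half of the mean in $T_{2j+1}$. Each $d_k$ is a signed sum of the coefficients at its ancestors.

Given a *sanity bound* $S>0$, put

$$n_k=\max\{d_k^2,S^2\},\qquad \mathrm{NORM}(j)=\min_{k\in T_j}n_k .$$

Throughout, $k$ ranges over leaves.

### 2.2 Probabilistic Thresholding

An *allocation* $y$ on $T_j$ assigns a probability $y_i\in Y$ to each nonzero coefficient of $T_j$, and $y_i=0$ to each zero coefficient. Unless we say otherwise, $Y=(0,1]$. In the *quantized* problem, $Y=\{1/q,2/q,\dots,1\}$ and all budgets are multiples of $1/q$.

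Independently for each $i$, the synopsis stores $c_i/y_i$ with probability $y_i$. Its expected size is $|y|=\sum_i y_i$, and coefficient $i$ contributes the variance

$$v_i=\mathrm{VAR}(i,y_i)=c_i^2\,(1/y_i-1),$$

with $v_i=0$ when $c_i=0$. Let $V_j(k,y)$ be the sum of the $v_i$ on the path from $j$ to $k$. The squared NSE of the estimate of $d_k$ is $V_0(k,y)/n_k$.

**[Maximum NSE Minimization].** For a node $j$ and a budget $B\ge 0$, find

$$M[j,B]=\min_{|y|\le B}\mathrm{err}_j(y),\qquad\text{where}\quad \mathrm{err}_j(y)=\max_{k\in T_j}\frac{V_j(k,y)}{n_k},$$

together with an allocation that attains it. □

This is Eq. (11) of GG. A minimum over the empty set is $\infty$. Each objective that we minimize over allocations is continuous and tends to $\infty$ as the probability of a nonzero coefficient tends to $0$. Its minimum is therefore attained whenever some allocation fits the budget.

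### 2.3 The Published Recurrence

A *split* of $B$ at an internal node $j$ consists of an admissible $y_j$ and a budget $b_u\ge0$ for each child $u$, with $y_j+\sum_u b_u=B$. In this notation, the four clauses of GG's Eq. (12) are

$$R[k,B]=0,\qquad R[j,B]=\min_{\text{splits}}\ \max_{u}\left\{\frac{v_j}{\mathrm{NORM}(u)}+R[u,b_u]\right\}. \tag{1}$$

GG omit the clause for $j=0$. We use (1) there too, with one child. A *trace-back* of a table entry is an allocation obtained by choosing a minimizing split and continuing recursively in the children.

GG first apply a *Perturbation Rule*. It concerns two sibling subtrees of which exactly one has only zero coefficients. If that subtree has the strictly smaller minimum data value, the coefficient at its root is changed to a small value $\pm\Delta$. For signed data we compare absolute values. The normalizers $n_k$ remain those of the original data.

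Theorem 3.5 of GG asserts that, after this rule is applied, $R[j,B]=M[j,B]$ for all $0\le j<N$ and $B\ge0$, and that tracing back $R[0,B]$ gives an optimal allocation.

## 3. OPTIMAL PROBABILISTIC WAVELET SYNOPSES

We first show that this assertion fails. We then prove a lemma about recurrences on trees and derive the corrected theorem from it.

### 3.1 A Counterexample

THEOREM 3.1. *Let the data be $[7,1,6,2,12,12,12,12]$ and let $S=1$. The Perturbation Rule changes nothing, and*

$$M[1,1]\le \tfrac{79}{3}<26.88\le R[1,1].$$

*Every trace-back of $R[1,1]$ has error at least $26.88$. The same statements hold at node $0$ for the data $[7,1,6,2]$.*

PROOF. The nonzero coefficients of $T_1$ are $c_1=-4$, $c_4=3$, and $c_5=2$. The only sibling pair with exactly one all-zero subtree is $(T_2,T_3)$. The all-zero subtree $T_3$ has the larger minimum, so the rule does not apply.

The allocation $(y_1,y_4,y_5)=(\frac{12}{22},\frac{9}{22},\frac1{22})$ has size $1$ and variances $(v_1,v_4,v_5)=(\frac{40}{3},13,84)$. Table I shows that its error is $79/3$.

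Table I. Squared NSE within $T_1$ under This Allocation

| Data value | 7 | 1 | 6 | 2 | 12 |
|---|---|---|---|---|---|
| Variance | 79/3 | 79/3 | 292/3 | 292/3 | 40/3 |
| Squared NSE | 79/147 | **79/3** | 73/27 | 73/3 | 5/54 |

Now let $y$ be a trace-back of $R[1,1]$. We have $\mathrm{NORM}(2)=\mathrm{NORM}(4)=1$, $\mathrm{NORM}(5)=4$, and $\mathrm{NORM}(3)=144$. Unrolling (1), and bounding a maximum below by a weighted average, gives

$$
\begin{aligned}
R[1,1]=v_1+\max\Big\{v_4,\frac{v_5}{4}\Big\}
&\ge v_1+\frac{16}{25}\,v_4+\frac{9}{25}\cdot\frac{v_5}{4}\\
&=\frac{4^2}{y_1}+\frac{2.4^2}{y_4}+\frac{0.6^2}{y_5}-22.12\\
&\ge(4+2.4+0.6)^2-22.12=26.88 .
\end{aligned}
$$

The last inequality is Cauchy–Schwarz with $y_1+y_4+y_5\le1$.

The split at node $2$ minimizes $\max\{v_4,v_5/4\}$, and $0<y_4,y_5<1$. Hence $v_4=v_5/4$, since otherwise moving a little space toward the larger term would lower the maximum. The data value $1$ therefore has squared NSE $v_1+v_4=R[1,1]$.

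For the data $[7,1,6,2]$, the coefficients are $(c_0,c_1,c_2,c_3)=(4,0,3,2)$. The same calculation applies with nodes $0,1,2,3$ in place of $1,2,4,5$. □

#### 3.1.1 *The Faulty Step.*

GG pass from their Eq. (11) to their Eq. (13) by using, in each child subtree, the allocation that is optimal for that subtree alone. In our example, this forces $v_4=v_5/4$. In the whole tree, however, the two competing errors are $v_1+v_4$ and $(v_1+v_5)/4$. The variance $v_1$ hurts the first four times as much as the second, so node $4$ should receive more space than $T_2$ alone would give it.

### 3.2 The General Approach

Subtrees *can* be solved separately when each edge contributes the same amount to all leaves below it. Give each leaf $k$ a real number $a_k$, and give the edge entering each node $u$ a weight $w_u>0$. Define an objective

$$H_j(y)=\max_{k\in T_j}\Big\{a_k+\sum_{\text{edges }(i,u)\text{ from }j\text{ to }k}w_u\,v_i\Big\}$$

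and a table

$$P[k,B]=a_k,\qquad P[j,B]=\min_{\text{splits}}\ \max_u\,\{w_u\,v_j+P[u,b_u]\}.$$

LEMMA 3.2. *For continuous or quantized probabilities, $P[j,B]=\min_{|y|\le B}H_j(y)$. When this value is finite, trace-backs exist and each of them attains it.*

PROOF. We use induction on the height of $j$; leaves are immediate. Grouping the leaves by the child above them gives

$$H_j(y)=\max_u\,\{w_u\,v_j+H_u(y)\}.$$

Take a split of finite value, and extend it by minimizers on the disjoint child subtrees. The result is an allocation of size at most $B$ whose $H_j$ equals the value of the split.

Conversely, a minimizer $y$ of $H_j$ defines a split: keep $y_j$, give each child the space that $y$ uses in its subtree, and give any spare budget to one child. The value of this split is at most $H_j(y)$. □

### 3.3 Rounding to Minimize the Maximum Relative Error

For a real threshold $t$, define

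$$D_t[k,B]=-t\,n_k,\qquad D_t[j,B]=\min_{\text{splits}}\Big\{v_j+\max_u D_t[u,b_u]\Big\}. \tag{2}$$

The normalizers now appear only at the leaves.

THEOREM 3.3. *Let the data be arbitrary, let $S>0$, and let the probabilities be continuous or quantized. For every node $j$, budget $B\ge0$, and real $t$,*

$$M[j,B]\le t\iff D_t[j,B]\le0 .$$

*When these conditions hold, every trace-back of $D_t[j,B]$ has size at most $B$ and error at most $t$. In particular, if $M[j,B]$ is finite, it is the least $t$ with $D_t[j,B]\le0$, and tracing back at this $t$ gives an optimal allocation.*

PROOF. Apply Lemma 3.2 with $w_u=1$ and $a_k=-t\,n_k$. It gives

$$D_t[j,B]=\min_{|y|\le B}\ \max_{k\in T_j}\,\{V_j(k,y)-t\,n_k\},$$

and every trace-back attains the minimum. Since each $n_k$ is positive, the inner maximum is at most $0$ exactly when $\mathrm{err}_j(y)\le t$. □

Taking $j=0$ solves the Maximum NSE Minimization problem. The proof never uses how the coefficients relate to the data. It therefore applies to a perturbed tree as well, although no perturbation is needed.

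## 4. THE PUBLISHED RECURRENCE REVISITED

Lemma 3.2 also identifies what (1) computes. Fix $j$, and let

$$f(k,y)=\sum_{\text{edges }(i,u)\text{ from }j\text{ to }k}\frac{v_i}{\mathrm{NORM}(u)},\qquad F_j(y)=\max_{k\in T_j}f(k,y).$$

With $w_u=1/\mathrm{NORM}(u)$ and $a_k=0$, the lemma gives $R[j,B]=\min_{|y|\le B}F_j(y)$, and every trace-back is a minimizer. Along the path from $j$ to $k$ we have $\mathrm{NORM}(j)\le\mathrm{NORM}(u)\le n_k$. Hence

$$\frac{V_j(k,y)}{n_k}\le f(k,y),\quad\text{with equality if } n_k=\mathrm{NORM}(j). \tag{3}$$

So the published recurrence minimizes an upper bound on the error.

### 4.1 What the Perturbation Rule Achieves

After the rule has been applied, the tree has the following property.

**(P)** If exactly one of two sibling subtrees has only zero coefficients, then its smallest $|d_k|$ is at least that of its sibling.

Indeed, each perturbation repairs one violating pair and creates no other. Below the perturbed node, all subtrees remain zero. Above it, all subtrees already had a nonzero coefficient.

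The next theorem is the content of GG's Lemma 3.4, read as a statement about the allocations that their recurrence builds. One exchange argument replaces their induction and case analysis.

THEOREM 4.1. *Suppose that $Y=(0,1]$, $B>0$, and (P) holds. Every trace-back $y$ of $R[j,B]$ has $\mathrm{err}_j(y)=R[j,B]$, and this error is attained at a leaf of $T_j$ with smallest $|d_k|$.*

PROOF. Write $R=R[j,B]$. If $R=0$, the claim follows from (3), so assume $R>0$.

Walk down from $j$, always entering the child subtree with the smaller minimum $|d_k|$. Break ties in favor of a subtree with a nonzero coefficient. The walk ends at a leaf $k^*$ with smallest $|d_k|$, so $n_{k^*}=\mathrm{NORM}(j)$.

Let $i$ be the last node on the walk whose subtree has a nonzero coefficient. By (P), the walk enters a child subtree with a nonzero coefficient whenever there is one. Thus $c_i$ is the only nonzero coefficient in $T_i$. All leaves of $T_i$ then have the same nonzero coefficients on their paths, and $k^*$ has the smallest denominators. So $f(k,\cdot)\le f(k^*,\cdot)$ for every $k\in T_i$.

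Suppose that $f(k^*,y)<R$. Lower $y_i$ so little that this inequality persists, and use the freed space to raise slightly every other probability in $(0,1)$. The leaves in $T_i$ stay below $R$. At every other leaf, $f$ either decreases strictly or was already $0$. This contradicts the minimality of $F_j(y)$.

Hence $f(k^*,y)=R$, and (3) gives $R=V_j(k^*,y)/n_{k^*}\le\mathrm{err}_j(y)\le F_j(y)=R$. □

### 4.2 How Much Is Lost

THEOREM 4.2. *Let $h=\log_2N+1$.*

(a) *For continuous or quantized probabilities, $M[j,B]\le R[j,B]\le h\,M[j,B]$ for all $j$ and $B$.*

(b) *Let $Y=(0,1]$ and $S=1$. For every even $m\ge2$, there are $N=2^m$ positive data values such that, after perturbation with any $0<\Delta\le1$,*

$$M[0,m/2]\le21\qquad\text{and}\qquad R[0,m/2]\ge m/9 .$$

PROOF. (a) The first inequality follows from (3). For the second, consider a term $v_i/\mathrm{NORM}(u)$ of $f(k,y)$. The leaf of $T_u$ with the smallest normalizer has $i$ on its path, so this term is at most $\mathrm{err}_j(y)$. There are at most $h$ terms.

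(b) Let $g=3/2$, and let $u_r=2^r$ for $0\le r\le m$. These nodes form the leftmost path of $T_1$. Put the value $2g^m$ at the leaf $u_m$. For $r<m$, put the value $g^r$ at every leaf in the right subtree of $u_r$.

By downward induction, the mean in $T_{u_r}$ is $2g^r$. Hence $c_0=2$ and $c_{u_r}=g^r$ for $r<m$, and all other coefficients are zero. The rule perturbs the right children of $u_0,\dots,u_{m-2}$, which makes $2m$ nonzero coefficients in all.

Give each of them probability $1/4$. This allocation has size $m/2$, and $v_i=3c_i^2$. A leaf in the right subtree of $u_r$ has normalizer $g^{2r}$ and variance at most

$$3\Big(4+\sum_{s\le r}g^{2s}+\Delta^2\Big)\le3\Big(5+\tfrac95\,g^{2r}\Big)\le21\,g^{2r}.$$

The leaf $u_m$ has the same variance as its sibling and a larger normalizer. Thus $M[0,m/2]\le21$.

On the other hand, $\mathrm{NORM}(u_{r+1})\le4g^{2r+2}=9g^{2r}$ for all $r<m$. By Cauchy–Schwarz, every allocation of size at most $m/2$ satisfies

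$$f(u_m,y)\ge\frac19\sum_{r<m}\Big(\frac1{y_{u_r}}-1\Big)\ge\frac19\Big(\frac{m^2}{m/2}-m\Big)=\frac m9 .\qquad\square$$

By Theorem 4.1, the allocation returned in part (b) really has error at least $m/9$.

### 4.3 An Efficient Approximation Algorithm

Like GG, we quantize to obtain a finite table. The published recurrence then supplies a starting interval for the threshold search.

COROLLARY 4.3. *Consider a feasible quantized instance with $qB\ge2$, and let $0<\epsilon<1$. An allocation whose error is at most $1+\epsilon$ times the quantized optimum can be found in $O(\log(h/\epsilon))$ passes, each using $O(Nq^2B\log(qB))$ arithmetic operations.*

PROOF. A pass fills the table (1) or (2). There are $O(NqB)$ entries and at most $q$ choices of $y_j$ for each. Entries are nonincreasing in the budget, so the best division between two children can be found by binary search, as in GG.

Compute $R=R[0,B]$, and write $M=M[0,B]$. By Theorem 4.2(a), $M\in[0,R]$ and $R\le hM$. Bisect this interval $\lceil\log_2(h/\epsilon)\rceil$ times, using the test in Theorem 3.3. The final interval contains $M$ and has length at most $\epsilon M$. Trace back (2) at its upper endpoint. □

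## 5. EXTENSION TO MULTIDIMENSIONAL WAVELETS

The proofs of Lemma 3.2 and Theorem 3.3 work on any finite rooted tree along whose paths the variances add. In the nonstandard $d$-dimensional Haar decomposition, a node has up to $2^d$ children and holds up to $2^d-1$ coefficients. Each of these contributes with sign $\pm1$ to every cell below the node.

Replace such a node by a chain with one coefficient per node, followed by a binary tree of zero coefficients leading to the original children. Path variances and allocation sizes are unchanged. Theorem 3.3 therefore holds as stated for independent rounding of these coefficients.

## 6. RELATED WORK

The model, the optimization problem, and the quantization are due to GG. Their recurrence for maximum *absolute* error, their Eq. (18), is correct: it is the quantized form of (2) with $t=0$. Our correction changes only its leaf values and adds a search over $t$. Handling many children through binary choices, as in Section 5, also follows GG.

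Replacing a ratio by a parametrized difference is the classical device of Dinkelbach [1967]. Crouzeix et al. [1985] developed it for minimizing the largest of several ratios. Lemma 3.2 is standard dynamic programming on a tree. We claim neither technique as new.

For deterministic synopses, Garofalakis and Kumar [2004] account for the influence of ancestors by indexing each subproblem by the set of retained ancestors. Guha [2005] reduced the time and space of that approach. Karras et al. [2007] solve space-bounded maximum-error problems by searching over an error bound, as we do here.

Deligiannakis et al. [2005] give a fast approximation scheme for probabilistic synopses. We have not checked whether its analysis relies on the optimality of (1). We know of no earlier report that Theorem 3.5 of GG is false.

## 7. DISCUSSION

Theorem 3.3 keeps the objective, the range of parameters, and the exact optimality claimed by GG, but it concerns a different recurrence. Theorem 3.1 shows that some change is unavoidable. The price of ours is the threshold search. As with (1), the continuous recurrence is an exact characterization rather than a finite algorithm. The guarantee of Corollary 4.3 is relative to the quantized optimum.

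The same correction applies to GG's low-bias problem. There, $v_i$ is replaced by $|c_i|(1-y_i)$ with $y_i\in[0,1]$, and $n_k$ by $\max\{|d_k|,S\}$. Minimizers exist by compactness, and the proofs of Lemma 3.2 and Theorem 3.3 are otherwise unchanged.

Nothing here affects GG's results on unbiasedness or expected $L^2$ error, or their experimental measurements.

## 8. CONCLUSIONS

The published recurrence for probabilistic wavelet synopses does not always minimize the maximum NSE, and its squared error can exceed the optimum by a factor of order $\log N$. Moving the normalizers to the leaves, at the cost of one threshold parameter, restores exact optimality. The proof then reduces to a single induction, with no perturbation rule and no structural lemma about optimal solutions.
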